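# Dense Associative Memory with biased patterns: sharp retrieval boundary and strong-bias pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $P$-body Hebbian network, $P\ge3$, that stores $K\sim\gamma N^{P-1}$ patterns of mean $b$ and penalizes, with strength $g$, deviations of its activity from $b$. Albanese, Alessandrelli and Carella argued heuristically that the bias multiplies the capacity by $(1-b^2)^P$. We determine rigorously the retrieval boundary in load and temperature. The result is sharp as the tolerated error tends to zero, uniformly in $b$ and $g$. Below the boundary every pattern has an exponentially long-lived retrieval state, while above it every trajectory escapes in $O(N)$ updates. At strong bias, the exponent $P$ turns out to be correct only for $g=0$: for every fixed $g>0$ it equals $\max\{2,P-2\}$. We also compute the quenched statistical pressure in closed form in the strong-bias limit, without assuming Replica Symmetry. Its phase diagram contains a mixture phase in which the single-pattern ansatz fails.

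## 1 Introduction

The Hopfield network [1, 2] stores a number of patterns proportional to its size $N$. With interactions of order $P$, this number grows to order $N^{P-1}$ [3, 4, 5]. For unbiased patterns, Newman [6] proved that energy barriers surround the memories at small load, and Bovier and Niederhauser [7] established a spin-glass transition for even $P$. For $P=2$, Loukianova [8] bounded the retrieval error from below, and the limiting free energy has recently been shown to exist [9] and has been identified [10].

Biased patterns are less well understood. Amit, Gutfreund and Sompolinsky [11] studied a recentered pairwise rule with an activity constraint, and Tsodyks and Feigel'man [12] treated the low-activity limit, both by non-rigorous methods. Rigorous capacity bounds are known for biased pairwise networks [13], and for higher-order Amari and Willshaw models with about $\log N$ active neurons [14].

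Our starting point is the work of Albanese, Alessandrelli and Carella [15], who extended the model of [11] to order $P$. They keep one condensed pattern, replace the others by Gaussian noise, and assume Replica Symmetry (RS). This gives a formula for the pressure which, together with a signal-to-noise estimate, leads them to a capacity proportional to $(1-b^2)^P$.

We analyze the same model without these assumptions. Theorem 1 gives the retrieval boundary for all biases, constraint strengths and temperatures, with matching constants in the two directions. It shows that at strong bias any fixed $g>0$ raises the capacity above the estimate of [15] by a power of $1/(1-b^2)$. Theorem 2 gives the pressure at strong bias and the exact number of condensed patterns. This number can exceed one, whereas a single pattern suffices in the unbiased pairwise model [10].

Several ideas come from earlier work. Retaining finitely many patterns and making the rest Gaussian is the strategy of [9, 10] for $P=2$, and we implement it by Lindeberg's method [16]. Treating active and inactive neurons separately goes back to [11, 12]. Unions of sparse patterns appear in the non-rigorous study [17]. The function $\Psi$ below is a rescaled free energy of the Random Energy Model [18].

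Section 2 introduces the model. Section 3 establishes the retrieval boundary, and Section 4 computes the pressure. Three lemmas are proved in the appendices.

## 2 Generalities

Fix $P\ge3$ and let $K/N^{P-1}\to\gamma\in(0,\infty)$. The entries $\xi_i^\mu\in\{-1,1\}$ are i.i.d. with mean $b$. Put $\eta_i^\mu=(\xi_i^\mu-b)/\sqrt{1-b^2}$ and $M(\sigma)=N^{-1}\sum_i\sigma_i$. For $g\ge0$, the Hamiltonian of [15] on $\{-1,1\}^N$ is

$$H(\sigma)=-\frac1{N^{P-1}}\sum_{\mu=1}^K\ \sum_{i_1<\dots<i_P}\ \prod_{k=1}^P\eta_{i_k}^\mu\sigma_{i_k}+\frac{gN}2\big(M(\sigma)-b\big)^2 .$$

Some formulas of [15] carry an extra factor $P!/2$ in the first term, which only rescales $\beta$ and $g$. The quenched statistical pressure is $\mathcal A_N=N^{-1}\mathbb E\log\sum_\sigma e^{-\beta H(\sigma)}$.

By symmetry we take $0\le b<1$, and we set

$$a=\frac{1-b}2,\qquad v=1-b^2=4a(1-a).$$

The reduced noise, constraint and temperature are

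$$\rho^2=\frac{(P-1)!\,\gamma}{v^{P-2}},\qquad G=\frac{(P-1)!\,g}{v^{P/2-1}},\qquad T=\frac{(P-1)!}{\beta\,v^{P/2-1}} .$$

We allow $T=0$. With $\mathcal H=(P-1)!\,v^{1-P/2}H$ we have $\beta H=\mathcal H/T$ and

$$-\mathcal H=\sum_\mu Y_\mu-\frac{GN}2(M-b)^2 ,$$

where $Y_\mu$ is the multilinear polynomial on $\mathbb R^N$ contributed by pattern $\mu$. The overlaps

$$m_\mu(x)=\frac1{Nv}\sum_i(\xi_i^\mu-b)x_i$$

are normalized so that $m_\mu(\xi^\mu)\to1$.

**Dynamics.** At each step a uniformly chosen neuron is set to $\operatorname{sign}(h_i+\frac T2\mathcal L)$, and is left unchanged in case of a tie. Here $\mathcal L$ is an independent standard logistic variable and

$$h_i(\sigma)=\sum_\mu\partial_iY_\mu(\sigma)-G\Big(\frac1N\sum_{j\ne i}\sigma_j-b\Big).$$

For $T>0$ this is the heat-bath dynamics, which is reversible for the Gibbs measure.

**The noise threshold.** For $L\ge0$ define

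$$\Psi(L)=\begin{cases}\rho\sqrt{2L},& T\sqrt{2L}\le2\rho,\\[2pt] TL/2+\rho^2/T,&\text{otherwise.}\end{cases}$$

Direct optimization gives

$$\Psi(L)=\max_{0\le \ell\le L}\Big\{\rho\sqrt{2\ell}+\frac T2(L-\ell)\Big\}=\inf_{0<\lambda\le2/T}\Big\{\frac L\lambda+\frac{\lambda\rho^2}2\Big\}.\tag{2.1}$$

Thus $\Psi$ is increasing and concave, with $\Psi(0)=0$, and

$$|\Psi(L_1)-\Psi(L_2)|\le(\rho+T)(1+|L_1-L_2|),\qquad \rho+T\le\frac{3\Psi(L)}{\sqrt L}\quad(L\ge1).\tag{2.2}$$

**Conventions.** The limit $N\to\infty$ is always taken first, at fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. A random quantity is $o(1)$ if it is w.o.p. smaller in modulus than any fixed positive number. We write $Z$ for a standard Gaussian variable, and

$$\operatorname{smax}_{t}\phi(t)=T\log\sum_te^{\phi(t)/T},$$

which means the maximum when $T=0$.

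**Elementary estimates.** For bounded $y_i$ and $k\ge2$, Newton's identities show that the elementary symmetric polynomial $e_k$ satisfies

$$\Big|k!\,e_k(y)-\Big(\sum_i y_i\Big)^k\Big|\le C\Big(N\Big|\sum_i y_i\Big|^{k-2}+N^{k/2}\Big).\tag{2.3}$$

Hence, for $x$ with bounded entries,

$$Y_\mu(x)=\frac{Nv}Pm_\mu(x)^P+O(1),\qquad \partial_iY_\mu(x)=(\xi_i^\mu-b)m_\mu(x)^{P-1}+O(N^{-1}).\tag{2.4}$$

Fix $\ell$. By Hoeffding's inequality and a union bound, the empirical law of $(\xi_i^\mu)_{\mu\in\Lambda}$ is within $o(1)$ of the product law, simultaneously for all $|\Lambda|\le\ell$. The corresponding vectors $\eta^\mu/\sqrt N$ are then almost orthonormal. Since also $\mathbb E|\xi_i^\mu-b|=v$, we get, for all $x$,

$$v\sum_{\mu\in\Lambda}m_\mu(x)^2\le(1+o(1))\frac{|x|^2}N,\qquad |m_\mu(x)|\le(1+o(1))\|x\|_\infty .\tag{2.5}$$

In particular, the set of condensed patterns $\Lambda_\varepsilon(x)=\{\mu:|m_\mu(x)|>\varepsilon\}$ has bounded size, uniformly over $x$ with bounded entries.

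## 3 Signal-to-noise analysis

Let $B_\mu$ be the Hamming ball of radius $\delta N$ around $\xi^\mu$. A constant configuration already makes only about $aN$ errors, so the meaningful tolerances are $\delta<a$. Put

$$\Psi_+=\Psi\Big(\log\frac1\delta\Big),\qquad \Psi_-=\Psi\Big(\log\frac a\delta\Big),\qquad \mathcal R=\max\Big\{\frac{\Psi_+}{2(a+G\delta)},\ \frac{\Psi_++\Psi_-}2\Big\}.$$

**Theorem 1 (retrieval boundary).** *For each $\kappa\in(0,1)$ there is $\delta_0>0$, depending only on $P$ and $\kappa$, such that the following holds for all $b,g,\gamma,T$ and all $0<\delta\le\min\{\delta_0,a/512\}$.*

*(i) Suppose $\mathcal R\le1-\kappa$. There is $c>0$ such that, w.o.p., every ball $B_\mu$ contains a set $V_\mu$ with these properties.*

- *If $T>0$, the dynamics started from the Gibbs measure conditioned on $V_\mu$ stays in $V_\mu$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*
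- *If $T=0$, each minimizer of $H$ on $V_\mu$ is a fixed point, and every single-flip path from it that leaves $V_\mu$ raises $H$ by at least $cN$.*

*In both states the largest overlap with another pattern tends to zero in probability.*

*(ii) Suppose $\mathcal R\ge1+\kappa$. Then w.o.p., for every $\mu$ and every initial state in $B_\mu$, the expected exit time from $B_\mu$ is at most $2N$ steps. In particular, at $T=0$ no ball $B_\mu$ contains a fixed point.*

At $T=0$ we have $\mathcal R^2=\gamma/\gamma_*$, where

$$\boxed{\ \gamma_*=\frac{2(1-b^2)^{P-2}}{(P-1)!}\,\min\left\{\frac{a+G\delta}{\sqrt{\log(1/\delta)}},\ \frac1{\sqrt{\log(1/\delta)}+\sqrt{\log(a/\delta)}}\right\}^2 .}\tag{3.1}$$

The storage capacity is therefore $(1+o(1))\gamma_*N^{P-1}$ as $\delta\to0$, uniformly in $b$ and $g$.

For fixed $b$ and $g$, the capacity relative to the unbiased network tends to $(1-b^2)^P/(1+b)^2$ as $\delta\to0$. If instead $G\delta\ge1/2$, it tends to $(1-b^2)^{P-2}$.

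Next fix $g$ and a relative tolerance $\nu=\delta/a\le1/512$, and let $b\to1$. Formula (3.1) gives the following exact asymptotics.

| Regime | Critical load, with $v=1-b^2$ |
|---|---|
| $g=0$ | $\dfrac{v^P}{8(P-1)!\log(1/v)}$ |
| $g>0,\ P=3$ | $\dfrac{\nu^2g^2v^2}{4\log(1/v)}$ |
| $g>0,\ P=4$ | $\dfrac{\min\{1,3\nu g/2\}^2\,v^2}{3\log(1/v)}$ |
| $g>0,\ P\ge5$ | $\dfrac{2v^{P-2}}{(P-1)!\log(1/v)}$ |

The estimate of [15] corresponds to averaging the signal over the neurons. In reduced units, however, the signal is $2a$ on the majority sites and $2(1-a)$ on the minority sites. The constraint transfers signal from one class to the other, and this changes the exponent.

### Three lemmas

Let $\Xi=\rho Z+\frac T2\mathcal L$, with $Z$ and $\mathcal L$ independent. We write $W_1$ for the Wasserstein distance of order one.

**Lemma 1 (one-body terms).** *The following hold with absolute constants.*

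*(a) If $\mathbb P(\Xi>x)\le y\le1/2$, then $x\ge\Psi(\log(1/y))-C(\rho+T)$.*

*(b) If the empirical law of $z_1,\dots,z_n$ tends to that of $Z$ in $W_1$, then, uniformly in $1\le k\le n$,*

$$\operatorname{smax}_{|S|=k}\ 2\rho\sum_{i\in S}z_i=2k\Big[\Psi\Big(\log\frac nk\Big)+O(\rho+T)\Big]+o(n).$$

We expand the cross-talk $X$ around a reference configuration $\tau$, in two settings.

- **(A)** $\tau=\xi^1$ and $X=\sum_{\mu\ge2}Y_\mu$. The label $1$ is omitted from $\Lambda_\varepsilon$.
- **(B)** $\tau=\mathbf 1$ and $X=\sum_{\mu\ge1}Y_\mu$.

In both settings $m_\mu(\tau)=o(1)$ uniformly over the labels in $X$, by Hoeffding's inequality. Put $\zeta=\nabla X(\tau)/\rho$. Let $\mathcal W_s$ be the set of integer vectors with entries bounded by $P+2$ and at most $sN$ nonzero entries. For a polynomial $\phi$, write

$$\Delta_w\phi=\phi(\tau+w)-\phi(\tau)-w\cdot\nabla\phi(\tau).$$

**Lemma 2 (uniform expansion).** *In both settings $X(\tau)=o(N)$, and the following hold.*

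*(a) For $s\in(0,1]$ and all sufficiently small $\varepsilon>0$, w.o.p. every $w\in\mathcal W_s$ satisfies*

$$\Big|\Delta_wX-\frac{Nv}P\sum_{\mu\in\Lambda_\varepsilon(w)}m_\mu(w)^P\Big|\le C_P\,\rho sN .$$

*(b) Fix $\ell$. Uniformly over $\Lambda\subset\{1,\dots,K\}$ with $|\Lambda|\le\ell$ and over $e\in\{-1,1\}^\Lambda$, the empirical law of $\zeta_i$ on the set $\{i:(\xi_i^\mu)_{\mu\in\Lambda}=e\}$ is within $o(1)$ of that of $Z$ in $W_1$.*

Let $\mathcal X$ be an independent centered Gaussian polynomial with covariance

$$\mathbb E\,\mathcal X(x)\mathcal X(x')=\frac{\rho^2N}P\Big(\frac{x\cdot x'}N\Big)^P .$$

Appendix A also shows that, for an absolute choice of i.i.d. standard Gaussians $Z_0,\dots,Z_N$,

$$\mathbb E\max_{w\in\mathcal W_s}|\Delta_w\mathcal X|\le C_P\rho sN,\qquad \partial_i\mathcal X(\tau)\overset{d}=\rho\Big(Z_i+\sqrt{\tfrac{P-1}N}\,Z_0\tau_i\Big)\ \text{ jointly in } i.\tag{3.2}$$

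In setting (A), define

$$F=Y_1-\frac{GN}2(M-b)^2,\qquad \mathfrak m=\max_{\mu\ge2}|m_\mu|,\qquad \Gamma(D)=\mathbb E_{\mathcal X}\operatorname{smax}_D(F+\mathcal X).$$

**Lemma 3 (stability against the other patterns).** *There are $c_0,\varepsilon_1>0$, independent of $N$, with the following property. For every nonempty $D\subset B_1$ determined by $\xi^1$, and every fixed $u\in[0,\varepsilon_1]$,*

$$\operatorname{smax}_{D\cap\{u\le\mathfrak m\le\varepsilon_1\}}(-\mathcal H)\le\Gamma(D)-c_0u^2N+o(N),$$

$$\operatorname{smax}_{D\cap\{\mathfrak m\le\varepsilon_1\}}(-\mathcal H)\ge\Gamma(D)-o(N).$$

### Proof of Theorem 1

By a union bound it suffices to treat $\mu=1$, so we work in setting (A). Throughout this proof $C$ depends only on $P$.

For $\sigma\in B_1$, let $p_\pm N$ be the number of errors on the sites where $\xi_i^1=\pm1$. Up to $o(1)$,

$$m_1(\sigma)=m:=1-\frac{p_+}{1-a}-\frac{p_-}a\in[0,1],\qquad M-b=-2(p_+-p_-).$$

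The signals on the two classes are

$$\mathcal S_+=2am^{P-1}+2G(p_+-p_-),\qquad \mathcal S_-=2(1-a)m^{P-1}-2G(p_+-p_-).$$

**Existence of a barrier.** Assume $\mathcal R\le1-\kappa$. Call a set of configurations with given $(p_+,p_-)$ a slice. On a slice, expand $\mathcal X$ around $\xi^1$ using (3.2), and apply Lemma 1(b) to each class. By (2.2) and the bound $p\log(\delta/p)\le\delta$,

$$\frac{\Gamma(\text{slice})}N=U(p_+,p_-)+O\big((\rho+T)\delta\big)+o(1),\tag{3.3}$$

where

$$U=\frac vPm^P-2G(p_+-p_-)^2+2p_+\Psi_++2p_-\Psi_- .$$

Note that $\partial U/\partial p_\pm=-2(\mathcal S_\pm-\Psi_\pm)$. There are only $O(N^2)$ slices. By Gaussian concentration, the value of $\Gamma$ on a union of slices is therefore the largest of their values, up to $o(N)$.

Let $D$ be the box $p_+\le(1-\theta)\delta$, $p_-\le\theta\delta$. Choose $\theta=\theta(P,\kappa)\le\kappa/6$ and $\delta_0$ so small that $m^{P-1}\ge1-\kappa/2$ on $D$. From any point of the two outer faces we move inward, as follows.

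- If $p_+=(1-\theta)\delta$, decrease $p_+$ by $\theta\delta/2$. Along this path $p_+-p_-\ge(1-3\theta)\delta$, so $\mathcal S_+-\Psi_+\ge\kappa(a+G\delta)\ge\kappa\Psi_+/2$.
- If $p_-=\theta\delta$ and $p_+\ge\theta\delta/2$, decrease both coordinates by $\theta\delta/2$. Here $\mathcal S_++\mathcal S_--\Psi_+-\Psi_-\ge\kappa$.
- If $p_-=\theta\delta$ and $p_+<\theta\delta/2$, decrease $p_-$ by $\theta\delta/2$. Here $\mathcal S_-\ge m^{P-1}$ and $\Psi_-\le1-\kappa$, so $\mathcal S_--\Psi_-\ge\kappa/2$.

Since $\Psi_+\le2$, each move increases $U$ by at least $\kappa\theta\delta\Psi_+/4$. By (2.2), this dominates the error in (3.3) when $\delta_0$ is small. Write $\partial D$ for the configurations of $D$ with a neighbor outside $D$. We have shown that $\Gamma(\partial D)\le\Gamma(D)-c_1N$ for some $c_1>0$.

Set $V_1=D\cap\{\mathfrak m\le\varepsilon_1\}$. A configuration in $\partial V_1$ either lies in $\partial D$ or has $\mathfrak m\ge\varepsilon_1/2$. Applying Lemma 3 to $D$ and to $\partial D$ gives

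$$\operatorname{smax}_{\partial V_1}(-\mathcal H)\le\operatorname{smax}_{V_1}(-\mathcal H)-c_2N,\qquad c_2>0 .$$

For $T=0$ this is the claimed barrier. For $T>0$, the set $\partial V_1$ has conditional Gibbs mass at most $e^{-c_2N/T}$. The chain that rejects moves out of $V_1$ preserves the conditional measure, and it agrees with the original chain until it visits $\partial V_1$. A union bound over time gives the trapping statement. Lemma 3 with arbitrary $u>0$ shows that $\mathfrak m\to0$ in these states. This proves (i).

**Local fields throughout the ball.** Let $\sigma\in B_1$, $w=\sigma-\xi^1$ and $\Lambda=\Lambda_\varepsilon(w)$. Put

$$\chi_i=\sum_{\mu\in\Lambda}m_\mu(w)^{P-1}(\xi_i^\mu-b),\qquad r=\nabla X(\sigma)-\rho\zeta-\chi .$$

Take $u\in\{0,\pm1\}^N$ with at most $\delta N$ nonzero entries, and let $\Lambda'=\bigcup_{j=0}^P\Lambda_\varepsilon(w+ju)$. Consider the polynomial of degree at most $P$

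$$j\longmapsto\Delta_{w+ju}X-\frac{Nv}P\sum_{\mu\in\Lambda'}m_\mu(w+ju)^P .$$

By Lemma 2(a) and (2.5), it is bounded by $C\rho\delta N$ at $j=0,\dots,P$ when $\varepsilon$ is small. By Lagrange interpolation, its derivative at $0$ obeys a bound of the same form. This derivative is $u\cdot r$, up to the contribution of $\Lambda'\setminus\Lambda$, which is $O(\varepsilon N)$ by (2.5) and Cauchy–Schwarz. Thus $|u\cdot r|\le C\rho\delta N$.

Choose $u$ to be the sign of $r$ on its $\lfloor\delta N\rfloor$ largest coordinates in modulus. We conclude that, outside a set of at most $\delta N$ sites,

$$\xi_i^1h_i(\sigma)\le\mathcal S_\pm\pm(\rho\zeta_i+\chi_i)+\omega\qquad\text{when }\xi_i^1=\pm1,\tag{3.4}$$

with $\omega=C\rho$. This holds simultaneously for all $\sigma\in B_1$.

**Outward drift.** Assume $\mathcal R\ge1+\kappa$. Let $\pi_i(\sigma)$ be the probability that an update at $i$ produces $-\xi_i^1$. We claim that

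$$\frac1N\sum_i\pi_i(\sigma)>2\delta\qquad\text{for all }\sigma\in B_1.\tag{3.5}$$

Suppose that this fails at $\sigma$. Freeze the coefficients $m_\mu(w)^{P-1}$, and let $\chi$ now denote the same linear combination of fresh independent copies of $\xi-b$, independent of $\Xi$. By (3.4) and Lemma 2(b),

$$\mathbb P(\Xi>\mathcal S_++\omega+\chi)\le8\delta,\qquad \mathbb P(\Xi>\mathcal S_-+\omega-\chi)\le\frac{4\delta}a.\tag{3.6}$$

Since $|m_\mu(w)|\le1+o(1)$ and $|w|^2\le4\delta N$, estimate (2.5) gives $\mathbb E\chi^2\le5\delta$. So $|\chi|\le\sqrt{10\delta}$ with probability at least $1/2$. Apply Lemma 1(a) to both inequalities in (3.6) and add the results. As $\mathcal S_++\mathcal S_-\le2$,

$$\Psi_++\Psi_-\le2+2\sqrt{10\delta}+C(\rho+T).\tag{3.7}$$

The other constraint needs a finer argument, because $\sqrt\delta$ can be much larger than $a+G\delta$. Put $\Theta=2(a+G\delta)+\omega\ge\mathcal S_++\omega$. By (3.6) and the symmetry of $\Xi$, we have $\mathbb P(\chi<-\Theta)\le16\delta$.

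Since $\mathbb E\eta^4\le2/a$ and $3\le2/a$, we have $\mathbb E\chi^4\le(2/a)(\mathbb E\chi^2)^2$. Hölder's inequality then gives $\|\chi\|_2\le\sqrt{2/a}\,\|\chi\|_1$. Therefore

$$\mathbb E\big[|\chi|;\,\chi<-\Theta\big]\le\sqrt{32\delta/a}\,\|\chi\|_1\le\tfrac14\|\chi\|_1 .$$

The positive and negative parts of $\chi$ both have mean $\|\chi\|_1/2$, so $\|\chi\|_1\le4\Theta\,\mathbb P(\chi<0)$. For $\theta=\kappa/2$, Markov's inequality gives

$$\mathbb P(\chi>\theta\Theta)\le\frac2\theta\,\mathbb P(\chi<0),\qquad\text{hence}\qquad\mathbb P(\chi\le\theta\Theta)\ge\frac\theta3 .$$

Returning to (3.6), we get $\mathbb P(\Xi>(1+\theta)\Theta)\le24\delta/\theta$. Lemma 1(a) yields

$$\Psi_+\le2(1+\kappa/2)(a+G\delta)+C_{P,\kappa}(\rho+T).\tag{3.8}$$

By (2.2), inequalities (3.7) and (3.8) imply $\mathcal R<1+\kappa$ when $\delta_0$ is small. This contradiction proves (3.5).

In one step, the Hamming distance to $\xi^1$ increases in expectation by $N^{-1}\sum_i\pi_i-p_+-p_-$, which is at least $\delta$ on $B_1$. Optional stopping bounds the expected exit time by $(\delta N+1)/\delta\le2N$. This proves (ii). ∎

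## 4 Quenched statistical pressure

We now consider the full Gibbs measure. Let $b\uparrow1$, and let $\gamma,g,\beta$ depend on $b$ in such a way that

$$\tfrac12\Psi\big(\log(1/a)\big)\to f\in[0,\infty),\qquad aG\to\bar g\in(0,\infty].\tag{4.1}$$

A fixed $g>0$ gives $\bar g=3g/2$ for $P=4$, and $\bar g=\infty$ for $P\ge5$. For $P=3$, condition (4.1) requires $g$ to be at least of order $v^{-1/2}$.

For $y\ge0$ define

$$\Upsilon(y)=\max_{z\ge0}\Big\{fz-\frac{\bar g}2(y+z-1)^2\Big\}=\begin{cases}f(1-y)+\dfrac{f^2}{2\bar g},&y\le1+f/\bar g,\\[6pt]-\dfrac{\bar g}2(y-1)^2,&\text{otherwise.}\end{cases}$$

For $\bar g=\infty$ the penalty is read as the constraint $y+z=1$. Set

$$\boxed{\ \Phi=\max_{n\in\{0,1,2,\dots\}}\Big\{\frac nP+\Upsilon(n)\Big\}.}\tag{4.2}$$

**Theorem 2 (strong-bias pressure).** *Under (4.1),*

$$\lim_{b\uparrow1}\ \limsup_{N\to\infty}\left|\frac{(P-1)!}{\beta(1-b^2)^{P/2}}\,\mathcal A_N-\Phi\right|=0 .$$

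*At $T=0$ the same holds with $\mathcal A_N/\beta$ replaced by $N^{-1}\mathbb E\max(-H)$.*

*Moreover, fix $\kappa\in(0,1/2)$ and take $b$ close enough to $1$. Then w.o.p., outside a set of exponentially small Gibbs mass, every configuration has exactly $n$ overlaps within $\kappa$ of $1$ and all the others within $\kappa$ of $0$, for some maximizer $n$ of (4.2). At $T=0$ this holds for every ground state.*

The function of $n$ in (4.2) is concave. Comparing its values at $n=0,1,2$ gives the phase diagram, in which $g_c=1/P+\sqrt{P^{-2}-f^2}$.

| Region | Condensed patterns |
|---|---|
| $f>1/P$ | none |
| $f<1/P,\ \bar g>g_c$ | exactly one |
| $f<1/P,\ \bar g<g_c$ | at least two |

In the last region, the single-pattern configurations retained in [15] carry exponentially small weight. For $P=4$ and $f=0$ this happens exactly when $g<1/3$.

For $P\ge5$, fixed $g>0$ and $\delta=\nu a$, the ratio $\mathcal R$ of Theorem 1 tends to $f$. Retrieval is thus an equilibrium phase for $f<1/P$, and is only metastable for $1/P<f<1$. At $T=0$, ground-state retrieval ends at a fraction $1/P^2$ of the storage capacity.

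### Proof of Theorem 2

We work in setting (B). Here $o_b(1)$ denotes a quantity that vanishes as $b\uparrow1$, after $N\to\infty$. By (2.2) and (4.1), $\rho+T=o_b(1)$.

**Reduction to few active neurons.** Let $A_\mu=\{i:\xi_i^\mu=-1\}$. Write $\sigma=\mathbf 1+w$, where $w=-2\cdot1_S$ and $|S|=uaN$. Then

$$m_\mu:=m_\mu(w)=\frac{|S\cap A_\mu|-a|S|}{a(1-a)N}=m_\mu(\sigma)+o(1).$$

Thus $-2ua\le m_\mu\le1+o(1)$. By (2.5), $\sum_{\mu\in\Lambda_\varepsilon(w)}m_\mu^2\le3u$. Apply Lemma 2(a) with $s$ equal to $1$ and to each multiple of $a$ below $1$. Uniformly in $S$, this gives

$$\frac{-\mathcal H(\sigma)}{4aN}=\frac{1-a}P\sum_{\mu\in\Lambda_\varepsilon(w)}m_\mu^P-\frac{aG}2(u-1)^2-\frac\rho{2aN}\sum_{i\in S}\zeta_i+O\big(\rho(1+u)\big).\tag{4.3}$$

By Lemmas 1(b) and 2(b), the configurations with a given $u\ge1$ satisfy

$$\frac{\operatorname{smax}(-\mathcal H)}{4aN}\le Cu-\frac{aG}2(u-1)^2 ,$$

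with $C$ independent of $b$. There is therefore a constant $u_0$ such that those with $u>u_0$ contribute at most $-1$. Since $\Phi>0$, we may restrict the upper bound to $u\le u_0$.

**Upper bound.** Fix a small $\theta>0$ and take $\varepsilon<\theta$. The set $\Lambda=\{\mu:m_\mu>\theta\}$ has at most $3u_0/\theta^2$ elements. For $b$ near $1$, the remaining patterns contribute at most $3u_0\theta$ to (4.3). Split $S$ into

$$S_1=S\cap\bigcup_{\mu\in\Lambda}A_\mu,\qquad S_0=S\setminus S_1,$$

and write $|S_1|=yaN$ and $|S_0|=zaN$.

Distinct sets $A_\mu$ share at most $2a^2N$ sites, so $\sum_\Lambda m_\mu=y+o_b(1)$. By Lemma 2(b), $\sum_{i\in A_\mu}|\zeta_i|\le aN$. The random field on $S_1$ therefore contributes $o_b(1)$ to (4.3).

Group the configurations according to $(\Lambda,S_1,|S_0|)$, which determines $(m_\mu)_{\mu\in\Lambda}$. There are at most $N^{O(1)}e^{C_\theta aN}$ groups. Since $T=o_b(1)$, summing over the groups costs $o_b(1)aN$. Within a group, we sum over all sets $S_0$ of the given size using Lemma 1(b). The value of $\operatorname{smax}(-\mathcal H)/(4aN)$ on the group is then at most

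$$\frac1P\sum_{\mu\in\Lambda}m_\mu^P+fz-\frac{aG}2(y+z-1)^2+O(\theta)+o_b(1).\tag{4.4}$$

**Optimization.** Let $b\uparrow1$ and then $\theta\downarrow0$. For numbers in $[0,1]$ with sum $y=n+t$, where $n$ is an integer and $0\le t<1$, convexity gives $\sum m_\mu^P\le n+t^P$. The limiting bound in (4.4) is thus at most

$$\phi(y)=\frac{n+t^P}P+\Upsilon(n+t).$$

For finite $\bar g$ and $0<t<1$,

$$\frac{\phi'(n+t)}t=t^{P-2}-\frac{\max\{f,\ \bar g(n-1+t)\}}t .$$

The right side is strictly increasing in $t$. For $\bar g=\infty$ only $n=0$ occurs, and the maximum is replaced by $f$. So $\phi$ has no maximum between consecutive integers, and $\max\phi=\Phi$.

Along any sequence for which (4.4) approaches $\Phi$, the sums $\sum m_\mu$ and $\sum m_\mu^P$ must approach the same maximizing integer $n$, after passing to a subsequence. Then $\sum m_\mu(1-m_\mu^{P-1})\to0$. Exactly $n$ overlaps tend to $1$, and the others tend to $0$. Hence the configurations violating the description in the theorem have value at most $\Phi-c_\kappa$, for some $c_\kappa>0$.

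**Lower bound.** Let $(n,z)$ attain $\Phi$. Take $S=S_1\cup S_0$, where $S_1=A_1\cup\dots\cup A_n$ and $S_0$ ranges over all subsets of $S_1^c$ of size $\lfloor zaN\rfloor$.

The first $n$ overlaps equal $1+o_b(1)$, and negative overlaps contribute $o_b(1)$ to (4.3). The field on $S_1$ is negligible as before. Lemma 2(b) allows us to apply Lemma 1(b) on $S_1^c$, so the sum over $S_0$ contributes $fz+o_b(1)$.

For finite $\bar g$, the penalty tends to $\frac{\bar g}2(n+z-1)^2$. For $\bar g=\infty$, the pair $(n,z)$ is $(1,0)$ or $(0,1)$. Then $u\to1$ as $N\to\infty$, and the penalty vanishes.

We have proved that, w.o.p.,

$$\frac{\operatorname{smax}(-\mathcal H)}{4aN}=\Phi+o_b(1).$$

The left side is deterministically bounded by a power of $N$, so the estimate passes to expectations. Since $4a\sim v$ and $v/T=\beta v^{P/2}/(P-1)!$, the formula for the pressure follows. The gap $c_\kappa$ gives the statement on the overlaps. ∎

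## 5 Conclusion

Retrieval in the biased dense network is governed by two inequalities. The first limits the noise on the majority sites and is relaxed by the activity constraint. The second limits the sum of the noise thresholds of the two classes and does not involve the constraint. Together they give the capacity law (3.1) and its extension to positive temperature. At strong bias, the same noise threshold determines the pressure and the transitions among non-retrieval, single-pattern and mixture phases.

The retrieval boundary is sharp as $\delta\to0$, and the pressure is identified as $b\to1$. We do not decide where the RS formula is exact at fixed $b$. Nor do we determine the basins of attraction of the retrieval states.

## Appendix A. Gaussian replacement of the cross-talk noise

Fix $J$. A *test* is a functional $t(\phi)=\sum_{j=1}^Jc_j\phi(x^j)$ with $|c_j|\le J$ and $x^j\in[-J,J]^N$. For a set $\mathcal M$ of labels, put

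$$Y_\mu^\varepsilon=Y_\mu1\{|m_\mu|\le\varepsilon\},\qquad X^\varepsilon_{\mathcal M}=\sum_{\mu\in\mathcal M}Y_\mu^\varepsilon .$$

We write $X^\varepsilon$ when $\mathcal M$ consists of all the labels in $X$.

**Lemma 4.** *Fix $\iota>0$ and any temperature $T\ge0$ for $\operatorname{smax}$. There is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$ and every fixed $\ell$. Let $\mathcal T$ be a deterministic family of at most $e^{JN}$ tests, let $F_0:\mathcal T\to\mathbb R$ be deterministic, and let $\mathcal M$ omit at most $\ell$ labels. Then w.o.p.*

$$\Big|\operatorname{smax}_{\mathcal T}\{F_0(t)+t(X_{\mathcal M}^\varepsilon)\}-\mathbb E\operatorname{smax}_{\mathcal T}\{F_0(t)+t(\mathcal X)\}\Big|\le\iota N .$$

*The probability bound is uniform in $\mathcal T$, $F_0$ and $\mathcal M$.*

*Proof.* A soft maximum differs from the maximum by at most $TJN$, so it suffices to treat fixed $T>0$. For one pattern, set

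$$W(t)=t(Y_\mu^\varepsilon)/T,\qquad z(t)=\sqrt N\max_j|m_\mu(x^j)| .$$

Hoeffding's inequality gives $\mathbb Ee^{cz^2}\le C$, with constants independent of $\varepsilon$. By (2.3), $|Y_\mu(x)|\le CN^{1-P/2}(1+|\sqrt Nm_\mu(x)|^P)$. For small $\varepsilon$ and large $N$, it follows that

$$|W|\le C\big(N^{1-P/2}+\varepsilon^{P-2}z^2\big)\le1+cz^2/2 .$$

Let $W'=W1\{z\le\log N\}$. Then $|W'|\le\omega_N:=CN^{1-P/2}\log^PN$. Also, $\mathbb E[e^{|W|};z>\log N]$ is *negligible*, meaning smaller than every power of $1/N$.

Let $\langle\cdot\rangle$ be any probability measure on $\mathcal T$ independent of pattern $\mu$. Jensen's inequality for the measure tilted by $e^{W'}$ gives

$$\big|\log\langle e^W\rangle-\log\langle e^{W'}\rangle\big|\le\log\big(1+2\langle e^{|W|}1\{z>\log N\}\rangle\big).$$

Since $\log^k(1+y)\le k!\,y$, this difference is negligible in every $L^k$. Moreover,

$$\log\langle e^{W'}\rangle=\langle W'\rangle+\tfrac12\big(\langle W'^2\rangle-\langle W'\rangle^2\big)+O(\omega_N^3).\tag{A.1}$$

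The cutoff $\varepsilon$ is inactive on $\{z\le\log N\}$. So the means and covariances of $W'$ agree with those of $t(Y_\mu)/T$, up to negligible errors. We have $\mathbb EY_\mu=0$ and, by (2.3),

$$|\mathcal M|\,\mathbb EY_\mu(x)Y_\mu(x')=\frac{\rho^2N}P\Big(\frac{x\cdot x'}N\Big)^P+o(N),$$

uniformly in $x$ and $x'$.

Write $\mathcal X$ as a sum of $|\mathcal M|$ i.i.d. Gaussian processes. On a test each has variance $O(N^{2-P})$, so the same estimates apply to it after cutting off at $\omega_N$. Replace the patterns by these processes one at a time. By (A.1), the total change in the expected soft maximum is

$$o(N)+O(K\omega_N^3)=o(N)+O(N^{2-P/2}\log^{3P}N)=o(N),$$

because $P\ge3$.

Finally, deleting one pattern changes the soft maximum by $O(\omega_N)$ in every $L^k$. Its martingale differences obey the same bound. Burkholder's inequality bounds its centered $L^k$ norm by $C_k\sqrt K\,\omega_N=O(\sqrt N\log^PN)$. Markov's inequality completes the proof. ∎

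**Proof of (3.2).** Realize

$$\mathcal X(x)=\rho P^{-1/2}N^{(1-P)/2}\langle\mathsf J,x^{\otimes P}\rangle,$$

where $\mathsf J$ has i.i.d. standard Gaussian entries. For $w\in\mathcal W_s$, the remainder $\Delta_w\mathcal X$ involves only tensor products with at least two factors $w$. Its standard deviation is therefore at most $C_P\rho s\sqrt N$. Since $|\mathcal W_s|\le(2P+5)^N$, the Gaussian maximal inequality gives the first claim. Differentiating the covariance shows that $\nabla\mathcal X(\tau)$ has covariance $\rho^2(I+(P-1)\tau\tau^{\mathsf T}/N)$, which is the second claim. ∎

**Proof of Lemma 2.** In setting (A), condition on $\xi^1$. The single test $\phi\mapsto\phi(\tau)$ gives $X(\tau)=o(N)$.

For any test, let $\Lambda$ be a set of bounded size containing all the sets $\Lambda_\varepsilon(x^j)$. By (2.4) and (2.5),

$$t(X)=t(X^\varepsilon)+\frac{Nv}P\sum_{\mu\in\Lambda}t(m_\mu^P)+O(\varepsilon N),\tag{A.2}$$

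with a constant independent of $\varepsilon$ for large $N$.

On polynomials of degree at most $P$, the derivative $w\cdot\nabla\phi(\tau)$ is a fixed linear combination of the values $\phi(\tau+jw)$, $0\le j\le P$. Thus this derivative and $\Delta_w$ are represented by tests. Because $m_\mu(\tau)=o(1)$, their values on $m_\mu^P$ are $o(1)$ and $m_\mu(w)^P+o(1)$, respectively.

Apply Lemma 4 at zero temperature to the tests $\pm\Delta_w$, $w\in\mathcal W_s$, and use (3.2) and (A.2). Restricting the sum in (A.2) to $\Lambda_\varepsilon(w)$ costs another $O(\varepsilon N)$. This proves (a).

For (b), first let $I$ be one of the two classes of $\xi^1$ in setting (A), or all sites in setting (B). Apply Lemma 4 at zero temperature to the tests $\phi\mapsto\pm1_S\cdot\nabla\phi(\tau)$, $S\subset I$, with $F_0=-\rho y|S|$. Together with (3.2) and (A.2), this gives

$$\frac1{|I|}\sum_{i\in I}(\pm\zeta_i-y)_+=\mathbb E(Z-y)_++o(1)$$

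for every fixed $y$. These limits imply weak convergence and uniform integrability, and hence convergence in $W_1$.

Now delete from $X$ the patterns in $\Lambda$. By (2.4), each $\zeta_i$ changes by $o(1)$, and the new field is independent of the deleted patterns. Hoeffding's inequality and a union bound over $\Lambda$ show that the subclasses defined by these patterns have the same limiting distribution function. They inherit uniform integrability because each has positive density. ∎

**Proof of Lemma 3.** Condition on $\xi^1$. Fix a set $\Lambda\not\ni1$ of bounded size and a vector $\lambda\in\mathbb R^\Lambda$. The fields $\chi_i=\sum_{\mu\in\Lambda}\lambda_\mu(\xi_i^\mu-b)$ are i.i.d. and centered, with variance $v|\lambda|^2$. We first show that

$$\mathbb E_{\chi,\mathcal X}\operatorname{smax}_D(F+\mathcal X+\chi\cdot\sigma)\le\Gamma(D)+C_0Nv|\lambda|^2+o(N),\qquad C_0=\frac{2^{P-1}}\rho.\tag{A.3}$$

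By Gaussian concentration and the bounded-differences inequality, it suffices to treat the part of $D$ at one given Hamming distance from $\xi^1$. There $\sigma=q\xi^1+\hat\sigma$, where $q\ge1/2$ is fixed, $\hat\sigma\perp\xi^1$ and $|\hat\sigma_i|\le2$. The covariance of $\mathcal X$ is

$$\frac{\rho^2N}P\Big(q^2+\frac{\hat\sigma\cdot\hat\sigma'}N\Big)^P .$$

Every term of its binomial expansion is positive semidefinite. So, in law, $\mathcal X=\rho_1\sum_iZ_i\hat\sigma_i+\mathcal X'$, with independent summands and $\rho_1=\rho q^{P-1}\ge1/C_0$.

The soft maximum is $2$-Lipschitz in the field acting on each $\hat\sigma_i$. If $\phi$ is $2$-Lipschitz, then $y\mapsto\mathbb E\phi(\rho_1Z+y)$ has second derivative at most $2/\rho_1$. Adding the centered fields $\chi_i$ one at a time therefore costs at most $v|\lambda|^2/\rho_1$ each. The remaining term $q\,\chi\cdot\xi^1$ does not depend on $\sigma$ and has mean zero. This proves (A.3).

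Fix $\iota>0$ and a small $\varepsilon$. Partition $D$ according to $\Lambda=\Lambda_\varepsilon(\sigma)$ and to the cell of a fine fixed grid that contains $m_\Lambda=(m_\mu(\sigma))_{\mu\in\Lambda}$. There are polynomially many parts. On each part, $X^\varepsilon$ contains no contribution from $\Lambda$, and $\chi\cdot\sigma=Nv\,\lambda\cdot m_\Lambda$.

Let $\bar m$ be the center of a cell, and take $\lambda=\bar m/(2C_0)$. Conditionally on the patterns in $\Lambda$, apply Lemma 4 on all of $D$, with $F_0=F+\chi\cdot\sigma$ and $\mathcal M=\{2,\dots,K\}\setminus\Lambda$. Then use (A.3) and bounded differences in $\chi$. By a union bound, w.o.p. every part satisfies

$$\operatorname{smax}_{\rm part}(F+X^\varepsilon)\le\Gamma(D)-\frac{Nv|\bar m|^2}{4C_0}+\iota N.\tag{A.4}$$

Put $\varepsilon_1=\min\{1,1/(8C_0)\}$. On $\{\mathfrak m\le\varepsilon_1\}$, estimate (2.4) gives

$$|X-X^\varepsilon|\le\frac{Nv|m_\Lambda|^2}{8C_0}+O(1).\tag{A.5}$$

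If $\mathfrak m\ge u>\varepsilon$, then $|m_\Lambda|\ge u$. Since $\iota$ and the mesh are arbitrarily small, (A.4) and (A.5) prove the first inequality of the lemma, with $c_0=v/(8C_0)$. The case $u=0$ is immediate from the same two bounds.

For the second inequality, Lemma 4 gives $\operatorname{smax}_D(F+X^\varepsilon)\ge\Gamma(D)-\iota N$. Some part therefore has value at least $\Gamma(D)-2\iota N$. By (A.4), its center satisfies $|\bar m|^2\le12C_0\iota/v$. For small $\iota$, $\varepsilon$ and mesh, this part lies in $\{\mathfrak m\le\varepsilon_1\}$, and (A.5) gives $|X-X^\varepsilon|=O(\iota N)$ on it. Letting $\iota\downarrow0$ completes the proof. ∎

## Appendix B. One-body computations

**Proof of Lemma 1(a).** For a sufficiently large absolute constant $C$ and all $\ell\ge0$,

$$\mathbb P(Z>\sqrt{2\ell}-C)\ge\min\{2e^{-\ell},3/4\},\qquad\mathbb P(\mathcal L>\ell-C)\ge\min\{2e^{-\ell},3/4\}.$$

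Let $L=\log(1/y)$, and let $\ell$ attain the maximum in (2.1). Apply the first bound at $\ell$ and the second at $L-\ell$. By independence,

$$\mathbb P\big(\Xi>\Psi(L)-C(\rho+T)\big)\ge\min\{3y/2,\ 9/16\}>y .$$

The claim follows. ∎

**Proof of Lemma 1(b).** The soft maximum is symmetric in $(z_i)$ and $2\rho$-Lipschitz for the $\ell^1$ norm. Up to $o(n)$, we may therefore replace it by its expectation for i.i.d. standard Gaussians.

For $0<\lambda\le2/T$, monotonicity in the temperature and Jensen's inequality bound this expectation by

$$\frac2\lambda\log\sum_{|S|=k}\mathbb E\,e^{\lambda\rho\sum_{i\in S}Z_i}\le2k\Big(\frac{\log(en/k)}\lambda+\frac{\lambda\rho^2}2\Big).$$

The upper bound follows from (2.1) and (2.2).

For the lower bound, take $0\le\ell\le\log(n/k)$ and keep the $n'=\lceil ne^{-\ell}\rceil$ largest values. By the Gaussian tail estimate and convergence in $W_1$, their sum is at least $n'(\sqrt{2\ell}-C)-o(n)$. They have at least $(n'/k)^k$ subsets of size $k$. Averaging over these subsets and using Jensen's inequality, the soft maximum is at least

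$$Tk\Big(\log\frac nk-\ell\Big)+2\rho k\big(\sqrt{2\ell}-C\big)-o(n).$$

Optimizing over $\ell$ with (2.1) completes the proof. ∎
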